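# The rank cost of eliminating free variables from mixed symmetric cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over the nonnegative orthant, a monotone mixed linear complementarity problem can be put in standard form at no cost. We ask what this costs over a symmetric cone of rank $r$, when the new problem must be monotone and its right-hand side must be an affine function of the old one. Rank $r+2$ always suffices to keep the solutions and the interior point condition. Rank $2r$ always suffices to keep the central path and every full Nesterov-Todd step. Among affine changes of variables into arbitrary symmetric cones, we determine the least possible rank for every matrix, and both bounds are attained. If the original variables are kept and arbitrary auxiliary variables are appended, the central path still requires rank $2r$ in the worst case, on every cone with no real semidefinite factor of order at most three. Deciding whether an affine reformulation of rank $r$ exists is NP-complete for products of three-dimensional Lorentz cones.

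**Keywords:** Mixed symmetric cone linear complementarity problem; Free variables; Central path; Nesterov-Todd step; Euclidean Jordan algebra.

## 1. Introduction

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$ with symmetric cone $\mathcal K$, and let $\mathcal U$ be a Euclidean space of dimension $m$. The mixed symmetric cone linear complementarity problem (MSLCP) asks for $(x,s,y)\in\mathcal K\times\mathcal K\times\mathcal U$ with

$$\binom s0=\begin{pmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{pmatrix}\binom xy+\binom{q_1}{q_2},\qquad x\circ s=0. \tag{1}$$

We assume throughout that the block matrix $M$ is monotone, that is, $\langle u,Mu\rangle\ge0$ for all $u$. The case $m=0$ is the standard problem (SLCP). A triple in $\mathcal K\times\mathcal K\times\mathcal U$ satisfying the linear equations is *feasible*. It is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$. The interior point condition (IPC) asks that a strictly feasible triple exist.

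Zangiabadi, Mansouri and Pirhaji [1] presented (1) as a wider class than the SLCP. They analysed a full Nesterov-Todd (NT) step method for it, with an iteration bound that depends on $r$ but not on $m$. This suggests a question: could the free variables have been removed beforehand, and how much rank would that cost?

For the orthant the cost is zero. Sznajder and Gowda [2] and Tütüncü and Todd [3] reduced horizontal problems to standard ones by exchanging some $x_i$ with $s_i$. Anitescu, Lesaja and Potra [4] showed that the mixed, horizontal and geometric forms are equivalent to the standard form, also for interior-point methods. In a symmetric cone such an exchange must involve a whole simple factor, and the argument breaks down.

The more general forms have accordingly been studied directly, by Kojima, Shindoh and Hara [5], Lin and Yoshise [6], and Chi, Gowda and Tao [7]. The conversions in [8, 9] produce conic programs, whose equality multipliers are again free variables in (1). One can also split $y$, or place it in a Lorentz cone with a zero-cost leading coordinate; see Anjos and Burer [10]. Both devices destroy the IPC. We know of no earlier bounds on the rank needed to avoid this.

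We show that the cost depends on what is to be preserved. In all our reformulations the new matrix is monotone and independent of $q$, and the new right-hand side is affine in $q$.

- Rank $r+2$ suffices for the solutions and the IPC (Theorem 3.5). Rank $2r$ suffices for the central path and the iterates of [1] (Theorem 3.6).
- For affine changes of variables into any symmetric cone, Theorem 4.10 gives the least rank for each $M$. For a linear program over a simple cone with $2\le m\le n-2$ constraints, it is $r+2$ for the solutions and $2r$ for the central path.
- Appending auxiliary variables that depend nonlinearly on the data does not lower these worst-case costs (Theorem 4.11). For the central path we assume here that $\mathcal K$ has no real semidefinite factor of order at most three.

Our matrices are built from Minty's parametrization [11]. Permenter and Parrilo [12] use Jordan subalgebras to shrink a conic program while keeping its central path; Theorem 4.9 shows that, in our setting, Jordan homomorphisms are forced. We bound ranks by counting faces, as in Ito and Lourenço [13]. One step in Lemma 4.7 is a form of the characterization of indecomposable cones by Loewy and Schneider [14].

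Section 2 collects the tools, Section 3 gives the constructions, and Section 4 proves the lower bounds. Section 5 records what remains open.

## 2. Preliminaries

We use [15] for Jordan algebras. The identity is $e$, the inner product is $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, and $P(a)b=2a\circ(a\circ b)-a^2\circ b$. Write $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N$, where $\mathcal V_i$ is simple of rank $\rho_i$. Primed symbols refer to other algebras.

A linear map is *positive* if it maps one cone into the other, and then its adjoint is positive too. For $a\in\mathcal K$, the *support* $\bar a$ is the sum of the spectral idempotents of its positive eigenvalues, and $\operatorname{rk}a=\operatorname{tr}\bar a$. The smallest face containing $a$ is a symmetric cone of rank $\operatorname{rk}a$, with $a$ in its relative interior. This gives the following standard facts.

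**Lemma 2.1** ([13, 15]) Let $a,b\in\mathcal K$.

(a) If $\langle a,b\rangle=0$, then $a\circ b=a\circ\bar b=0$ and $\operatorname{rk}a+\operatorname{rk}b\le r$.

(b) We have $\operatorname{rk}(a+b)>\operatorname{rk}a$, unless $a-\varepsilon b\in\mathcal K$ for some $\varepsilon>0$.

For pairs $z=(x,s)$ and $\tilde z=(\tilde x,\tilde s)$, and positive weights $k_1,\dots,k_N$, put

$$[z]=\langle x,s\rangle,\qquad [z,\tilde z]=\langle x,\tilde s\rangle+\langle\tilde x,s\rangle,\qquad [z]_k=\sum_ik_i\langle x_i,s_i\rangle .$$

The bilinear form $[z,\tilde z]_k$ is defined likewise.

We assume that $y\mapsto(M_{12}y,M_{22}y)$ is injective. This is needed for the Newton system to determine $\Delta y$, and it can be arranged by deleting redundant free variables. We can then speak of feasible pairs $(x,s)$. Let $\mathcal A(q)$ be the set of pairs that satisfy the linear equations of (1) for some $y$, and let $\mathcal L=\mathcal A(0)$.

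**Lemma 2.2** The set $\mathcal A(q)$ is a translate of $\mathcal L$ by a vector linear in $q$. Moreover $\dim\mathcal L=n$ and $[\,\cdot\,]\ge0$ on $\mathcal L$. For positive definite $H$ and any $h$, exactly one pair in $\mathcal A(q)$ satisfies $x+Hs=h$.

**Proof** If $(M+\operatorname{diag}(I,0))(x,y)=0$, monotonicity gives $x=0$, and then $y=0$. Hence $x+s$ and $q$ can be prescribed freely, and they determine the triple linearly. On $\mathcal L$ we have $[z]=\langle(x,y),M(x,y)\rangle\ge0$. So $z\mapsto x+Hs$ is injective on $\mathcal L$, and therefore bijective. ■

We write the $s$-component of this pair as $s=Gh+g$, where $G$ depends on $M$ and $H$, and $g$ is linear in $q$.

A strictly feasible pair is a *$\mu$-center* if $x\circ s=\mu e$. The proximity measure of [1] is $\delta(x,s;\mu)=\|e-v^2\|_F$, where $v=P(w)^{1/2}s/\sqrt\mu$ and $w\in\operatorname{int}\mathcal K$ is the scaling point defined by $P(w)s=x$.

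**Lemma 2.3** ([1, 16]) The full NT step leads to the unique $z^+\in\mathcal A(q)$ with

$$x^++P(w)s^+=x+\mu s^{-1}. \tag{2}$$

The step and $\delta$ are invariant under $(x,s,\mu)\mapsto(P(a)x,\gamma P(a)^{-1}s,\gamma\mu)$, for $a\in\operatorname{int}\mathcal K$ and $\gamma>0$.

Equation (2) is the scaled equation $d_x+d_s=v^{-1}-v$ of [1], written in the original variables.

## 3. The standard forms and central path

A *reformulation* of $M$ consists of a symmetric cone $\mathcal K'$ of rank $r'$, a monotone matrix $M'$, and affine maps $q\mapsto q'$ and $\Phi:(x,s,y)\mapsto(x',s')$. For every $q$, the map $\Phi$ must take feasible triples to feasible pairs of the SLCP $s'=M'x'+q'$. Also, a feasible triple must be a solution exactly when its image is one.

Every triple in $\mathcal K^2\times\mathcal U$ is feasible for exactly one $q$. Thus nothing is gained by letting $\Phi$ depend affinely on $q$ as well. Since $\mathcal K'$ contains no line, $\Phi$ does not depend on $y$. Its linear part maps $\mathcal L$ into the graph of $M'$.

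We call a reformulation:

- *interior* if it takes strictly feasible pairs to strictly feasible pairs;
- *central* if it takes centers to centers;
- *faithful* if, for every $q$, it is a bijection between the solution sets, the two problems satisfy the IPC together, and one fixed linear left inverse $R$ of $\Phi$ takes feasible pairs to feasible pairs.

A weight vector $k$ is *admissible* if $[\,\cdot\,]_k\ge0$ on $\mathcal L$. Constant weights are always admissible.

**Lemma 3.4** Let $\Phi:\mathcal V^2\to\mathcal V'^2$ be linear and positive, with $[\Phi z]=[z]_k$ for an admissible $k$. Suppose that $\Phi\mathcal L$ contains no nonzero pair $(0,s')$. Then $\Phi$ is part of a reformulation. This reformulation is faithful provided that the IPC for (1) implies the IPC for the new problem.

**Proof** Define $R$ by $[Rz',z]_k=[z',\Phi z]$ for all $z$. Then $R\Phi=I$, and $R$ is positive by self-duality. The kernel of $R$ is the $[\cdot,\cdot]$-orthogonal complement of the range of $\Phi$, so it has signature $(n'-n,n'-n)$. Choose a subspace $E\subseteq\ker R$ of dimension $n'-n$ on which $[\,\cdot\,]$ is positive definite. For $\omega\in E$,

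$$[\Phi z+\omega]=[z]_k+[\omega]. \tag{3}$$

Hence $\Phi\mathcal L\oplus E$ has dimension $n'$, and $[\,\cdot\,]\ge0$ on it. If one of its elements has $x'=0$, then (3) gives $\omega=0$, and the hypothesis gives $s'=0$. So this subspace is the graph of a monotone matrix $M'$.

Define $q'$ so that $\Phi\mathcal A(q)+E$ is the set $s'=M'x'+q'$. If $z'=\Phi z+\omega$ is feasible, then so is $z=Rz'$. By (3), $z'$ is a solution exactly when $\omega=0$ and $z$ is a solution. Finally, $R$ is positive and onto, so it takes interior points to interior points. ■

Let $\mathcal Q=\{(\tau,h)\in\mathbb R\times\mathcal V:\tau\ge\|h\|_F\}$. This Lorentz cone has rank two.

**Theorem 3.5** Every monotone MSLCP has a faithful reformulation over $\mathcal K\times\mathcal Q$ with $[Rz']\le[z']$ at all feasible $z'$. If a strictly feasible pair with $\delta(x^0,s^0;\mu^0)<\tau$ is given, the reformulation can be chosen so that the SLCP also has a strictly feasible pair with proximity less than $\tau$ at $\mu^0$.

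**Proof** Let $J:\mathcal V\to\mathcal V''$ be any positive map such that $Js\ne0$ whenever $0\ne(0,s)\in\mathcal L$. Write the pairs of the new problem as $((x',u),(s',t))$. Apply Lemma 3.4 with $k_i=1$ and

$$\Phi(x,s)=((x,Js),(s,0)),\qquad E=\{((-J^*t,t),(0,t)):t\in\mathcal V''\}.$$

Here $Rz'=(x'+J^*t,s')$. The linear equations of the new problem say that

$$x'=x-J^*t,\qquad s'=s,\qquad u=Js+t,\qquad (x,s)\in\mathcal A(q), \tag{4}$$

and (3) becomes $[z']=[z]+\|t\|_F^2$. If $(x,s)$ is strictly feasible, then (4) is strictly feasible for all small $t\in\operatorname{int}\mathcal K''$. So the reformulation is faithful.

Now take $\mathcal K''=\mathcal Q$ and $Js=\lambda(\operatorname{tr}s,s)$ with $\lambda>0$. This map is injective, and it is positive because $\|s\|_F\le\operatorname{tr}s$ on $\mathcal K$. For the last assertion, put

$$t=\tfrac12\Big(\sqrt{(Js^0)^2+4\mu^0e''}-Js^0\Big).$$

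Then $u,t\in\operatorname{int}\mathcal Q$ and $u\circ t=\mu^0e''$, so the Lorentz block contributes nothing to the proximity. As $\lambda\to0$, the element $t$ stays bounded and $x'\to x^0$. A small $\lambda$ therefore works. ■

Thus a path-following method for the SLCP with an $O(\sqrt r\log(1/\varepsilon))$ bound also solves (1) within that bound. The next construction reproduces the iterates themselves.

**Theorem 3.6** Every monotone MSLCP has a faithful central reformulation over $\mathcal K\times\mathcal K$, with

$$\Phi(x,s)=((x,s),(s,x)).$$

This map commutes with the full NT step for every $\mu$, and it multiplies $\delta$ by $\sqrt2$.

**Proof** Apply Lemma 3.4 with $k_i=2$ and $E=\{((a,-a),(a,-a)):a\in\mathcal V\}$. The map $\Phi$ is clearly interior and central.

The scaling point of $\Phi z$ is $(w,w^{-1})$, and its variance vector is $(v,v)$. Applying $P(w)^{-1}$ to (2) gives

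$$s^++P(w^{-1})x^+=s+\mu x^{-1}.$$

Together with (2), this is the step equation for $\Phi z$, satisfied by $\Phi z^+$. Uniqueness in Lemma 2.3 finishes the proof. ■

### 3.1. Generic elimination procedure

In (4) we have $x+J^*Js=x'+J^*u$. In Theorem 3.6, the two components $x+a$ and $s-a$ of the new variable add up to $x+s$. Lemma 2.2 therefore gives the explicit data in Fig. 1.

> **Fig. 1: Elimination of the free variables**
>
> **Step 0 (Choice):** Take $H=J^*J$ for rank $r+2$, or $H=I$ for rank $2r$.
>
> **Step 1 (Computation):** Find $G$ and $g$ from Lemma 2.2.
>
> **Step 2 (Standard problem):** Form, respectively,
> $$M'=\begin{pmatrix}G&GJ^*\\-JG&I-JGJ^*\end{pmatrix},\quad q'=\binom{g}{-Jg},$$
> or
> $$M'=\begin{pmatrix}2G&2G-I\\ I-2G&2I-2G\end{pmatrix},\quad q'=\binom{2g}{-2g}.$$
>
> **Step 3 (Recovery):** From a feasible pair $z'$, return $(x,s)=Rz'$ and the corresponding $y$.

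## 4. Rank analysis

For $S,T\subseteq\{1,\dots,N\}$, let

$$d(S,T)=\dim\{z\in\mathcal L:\ x_i=0\ (i\in S),\ s_i=0\ (i\in T)\},\qquad d(M)=\min_Td(T^c,T).$$

Let $\sigma_T$ exchange $x_i$ and $s_i$ for all $i\in T$. Then $d(M)=0$ means that some $\sigma_T\mathcal L$ is the graph of a matrix. On the orthant this always holds [2, 4].

Call $(S,T)$ a *cover* if $S\cup T=\{1,\dots,N\}$ and $d(S,T)=0$. Taking both sets to be $\{1,\dots,N\}$ always gives a cover.

### 4.1. Affine reformulations

Write an arbitrary reformulation as

$$\Phi(x,s)=(Ax+Bs+x^\circ,\ Cx+Ds+s^\circ).$$

**Lemma 4.7** The maps $A,B,C,D$ are positive, and $A^*C=0=B^*D$. The vector $x^\circ$ is orthogonal to all values of $s'$, and $s^\circ$ is orthogonal to all values of $x'$. There are $\alpha_i,\beta_i\ge0$ with

$$\langle Ax,Ds\rangle=\sum_i\alpha_i\langle x_i,s_i\rangle,\qquad \langle Cx,Bs\rangle=\sum_i\beta_i\langle x_i,s_i\rangle .$$

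The weights $k_i=\alpha_i+\beta_i$ are positive and admissible.

**Proof** Since $\Phi(\mathcal K^2)\subseteq\mathcal K'^2$, the four maps are positive and $x^\circ,s^\circ\in\mathcal K'$. The pairs $(e,0)$ and $(0,e)$ are solutions for suitable $q$, so

$$\langle Ae+x^\circ,Ce+s^\circ\rangle=0=\langle Be+x^\circ,De+s^\circ\rangle .$$

Every term in these expansions is nonnegative and therefore zero. Each element of $\mathcal K$ is dominated by a multiple of $e$, so the orthogonality statements follow. Consequently

$$[\Phi z]=\langle Ax,Ds\rangle+\langle Cx,Bs\rangle .$$

For a primitive idempotent $c$, the pair $(c,e-c)$ is a solution for some $q$. Hence $D^*Ac\in\mathcal K$ is orthogonal to $e-c$, and so it is a nonnegative multiple of $c$. The primitive idempotents of $\mathcal V_i$ form a connected set that spans $\mathcal V_i$ [15, Chapter IV]. The multiple varies continuously within the finite spectrum of $D^*A$, so it is a constant $\alpha_i$. The same argument applied to $B^*C$ gives $\beta_i$.

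A pair $(c,c)$ is not a solution, so $k_i>0$. Finally, the linear part of $\Phi$ maps $\mathcal L$ into the graph of the monotone matrix $M'$. Thus $k$ is admissible. ■

Suppose now that $\Phi$ takes some center to a strictly feasible pair. Then it is interior, and Lemma 4.7 forces $x^\circ=s^\circ=0$. The transformations in Lemma 2.3 act on each simple factor separately, so they preserve covers and admissible weights. Applying them to both problems, we may assume that the center is $(e,e)$ and that

$$\Phi(e,e)=(e',b),\qquad b\in\operatorname{int}\mathcal K'. \tag{5}$$

**Lemma 4.8** Assume (5), and let $c_1,\dots,c_r$ be any Jordan frame of $\mathcal V$. Then the $2r$ elements $Ac_l,Bc_l$ are orthogonal idempotents, possibly zero, with sum $e'$. They are the supports of $Dc_l,Cc_l$ respectively. For $c_l\in\mathcal V_i$ we have

$$\operatorname{tr}Dc_l=\alpha_i,\qquad \operatorname{tr}Cc_l=\beta_i.$$

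The sets $S=\{i:\alpha_i>0\}$ and $T=\{i:\beta_i>0\}$ form a cover.

**Proof** List the pairs $(Ac_l,Dc_l)$ and $(Bc_l,Cc_l)$ as $(a_p,b_p)$. Then $\sum a_p=e'$ and $\sum b_p=b$. Lemma 4.7 gives $\langle a_p,b_j\rangle=0$ for $p\ne j$.

By Lemma 2.1(a), $a_p\circ\bar b_j=0$ for $p\ne j$, and hence $a_p\circ\bar b_p=\bar b_p$. It follows that

$$\langle\bar b_p,\bar b_j\rangle=\langle\bar b_p,a_p\circ\bar b_j\rangle=0\qquad(p\ne j).$$

The supports are thus orthogonal, and they sum to $e'$ because $b$ is invertible. Therefore $a_p=\sum_ja_p\circ\bar b_j=\bar b_p$. The trace formulas follow from $\operatorname{tr}b_p=\langle a_p,b_p\rangle$.

In particular, $A$ vanishes on $\mathcal V_i$ for $i\notin S$, and $B$ vanishes on $\mathcal V_i$ for $i\notin T$. A pair $z$ in the space defining $d(S,T)$ therefore has $x'=0$, and then $s'=M'x'=0$. The map $\Phi$ is injective because $[\,\cdot\,]_k$ is nondegenerate. Hence $z=0$. ■

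**Theorem 4.9** Suppose that a reformulation takes one center, for one $q$, to a center. Then, up to the transformations in Lemma 2.3,

$$\Phi(x,s)=(\pi(x,s),\ \gamma\,\pi(s,x))$$

for some $\gamma>0$ and some unital Jordan homomorphism $\pi:\mathcal V\times\mathcal V\to\mathcal V'$. Consequently it is central, and it commutes with all full NT steps after a fixed rescaling of $\mu$.

**Proof** In (5) we now have $b=\gamma e'$. Lemma 4.8 gives $b_p=\gamma a_p$ for every frame, so $D=\gamma A$ and $C=\gamma B$.

Both $A$ and $B$ take frames to orthogonal idempotents, so they preserve squares. Also $A^*B=\gamma^{-1}A^*C=0$. Hence $Ax\circ Bs=0$ on $\mathcal K^2$, and by linearity everywhere. So $\pi(x,s)=Ax+Bs$ is a unital homomorphism.

Such a map preserves inverses and quadratic representations. Therefore $\mu$-centers go to $\gamma\mu$-centers, and the new scaling point is $\gamma^{-1/2}\pi(w,w^{-1})$. Applying $\pi$ to the two step equations in the proof of Theorem 3.6 gives the new step equation with parameter $\gamma\mu$. ■

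We can now determine the least ranks $r_{\rm sol}$, $r_{\rm int}$ and $r_{\rm cen}$ of arbitrary, interior and central reformulations.

**Theorem 4.10** For every monotone $M$,

$$r_{\rm sol}=r+\min\{d(M),2\},\qquad r_{\rm int}=r+\min_{(S,T)}\sum_{i\in S\cap T}\rho_i,\qquad r_{\rm cen}=\min_{(S,T),\,k}\ \sum_ik_i\rho_i .$$

Here $(S,T)$ ranges over covers, and $k$ ranges over admissible positive integer weights with $k_i\ge2$ on $S\cap T$. Each minimum is attained by a faithful reformulation.

**Proof** *The first formula.* Exchanging $x_i$ and $s_i$ exchanges $\alpha_i$ and $\beta_i$ and does not change $d(M)$. So we may assume that all $\alpha_i>0$. For a frame $c_1,\dots,c_r$ and any $\varepsilon>0$,

$$\langle Ac_l,\ Dc_1+\dots+Dc_{l-1}-\varepsilon Dc_l\rangle<0 .$$

Lemma 2.1(b) gives $\operatorname{rk}De\ge r$. Since $\langle Be,De\rangle=0$, part (a) gives $\operatorname{rk}Be\le r'-r$.

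The range of $B$ lies in the span of the face of $Be$. If $r'-r\le1$, this span has dimension at most $r'-r$. Moreover, if $(0,s)\in\mathcal L$ and $Bs=0$, then $Ds=M'Bs=0$, so $s=0$. Hence $d(M)\le r'-r$ in this case, which proves the lower bound.

For the upper bound, first make an optimal exchange. If $d(M)=0$, we are done. If $d(M)=1$, use the proof of Theorem 3.5 with $\mathcal K''=\mathbb R_+$ and $Js=\langle a,s\rangle$ for a generic $a\in\operatorname{int}\mathcal K$. Otherwise use Theorem 3.5 itself.

*The second formula.* Counting the nonzero idempotents in Lemma 4.8 gives $r'\ge\sum_{i\in S}\rho_i+\sum_{i\in T}\rho_i$.

Conversely, given a cover, let $\Phi z$ consist of a block $(x_i,s_i)$ for each $i\in S$ and a block $(s_i,x_i)$ for each $i\in T$. Divide both blocks by $\sqrt2$ when $i\in S\cap T$. Then $[\Phi z]=[z]$, and Lemma 3.4 applies.

*The third formula.* When $b=\gamma e'$, Lemma 4.8 shows that $\alpha_i/\gamma$ and $\beta_i/\gamma$ are ranks of idempotents. So $(\alpha+\beta)/\gamma$ is an admissible integer weight, it is at least two on $S\cap T$, and

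$$r'=\sum_i\rho_i(\alpha_i+\beta_i)/\gamma .$$

Conversely, take $k_i$ unscaled blocks for the $i$th factor. Include at least one of the form $(x_i,s_i)$ if $i\in S$, and at least one of the form $(s_i,x_i)$ if $i\in T$. The resulting map is central, and Lemma 3.4 applies. ■

Consider the linear program $\min\{\langle q_1,x\rangle:Fx=-q_2,\ x\in\mathcal K\}$, where $F$ is onto. Its optimality conditions have the form (1) with

$$M=\begin{pmatrix}0&-F^*\\ F&0\end{pmatrix},\qquad \mathcal L=W\times W^\perp,\qquad W=\ker F. \tag{6}$$

If $F_T$ denotes the restriction of $F$ to the factors in $T$, then

$$d(T^c,T)=\dim\ker F_T+\dim\ker F_T^*. \tag{7}$$

Call the program *indecomposable* if $W$ does not split as a direct sum along any nontrivial partition of the simple factors. For such programs the central path costs either nothing or a full doubling.

**Corollary 1** If (6) is indecomposable and $d(M)>0$, then $r_{\rm cen}=2r$. In fact, $r'\ge2r$ for every reformulation that takes a single center to a strictly feasible pair with $\delta<1/\sqrt3$ for some $\mu'$. This includes the neighborhood $\delta\le\frac12$ of [1].

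**Proof** Let $k$ be admissible. Replacing $x$ by $-x$ shows that $[\,\cdot\,]_k$ vanishes on $W\times W^\perp$. Thus multiplication by $k$ preserves $W$, and indecomposability makes $k$ constant.

By Lemma 4.8, the eigenvalues of $b/\mu'$ fall into $r$ nonempty groups, one for each $c_l$, all with the same sum $\theta$. Since $d(M)>0$, the sets of the cover intersect. So some group has size $p\ge2$. If another group had size one, then

$$\delta^2=\|e'-b/\mu'\|_F^2\ge(\theta-1)^2+\frac{(\theta-p)^2}{p}\ge\frac{(p-1)^2}{p+1}\ge\frac13 .$$

Hence every group has size at least two, and $r'\ge2r$. Theorem 3.6 gives the matching upper bound. ■

For a simple cone, (7) gives $d(M)=\min\{m,n-m\}$. Every program with $2\le m\le n-2$ then has $r_{\rm sol}=r+2$ and $r_{\rm int}=r_{\rm cen}=2r$.

### 4.2. Auxiliary variables

So far the new variables have been affine functions of the old ones. We now keep the old variables and allow any others to be appended.

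An *extension* consists of a set $T$, a symmetric cone $\mathcal K''$ of rank $r''$, a monotone matrix $M'$ on $\mathcal V\times\mathcal V''$, and an affine map $q\mapsto q'$. It *keeps the solutions* if, whenever $z$ solves (1), the pair $\sigma_Tz$ is the $\mathcal V$-part of a solution of the corresponding SLCP. It *keeps the centers* if the same holds for $1$-centers. The appended pair $(u,t)$ may depend on the data in any way.

**Theorem 4.11**

(a) An extension that keeps the solutions has $r''\ge\min\{d(M),2\}$.

(b) Suppose that no simple factor of $\mathcal V$ is the algebra of real symmetric matrices of order at most three. Then there is a program (6) for which every extension that keeps the centers has $r''\ge r$.

**Proof** For $(\tilde x,\tilde s)=\sigma_Tz$, put $\Lambda z=\tilde s-M'_{11}\tilde x$. The first block row of the SLCP reads

$$\Lambda z=M'_{12}u+q'_1. \tag{8}$$

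(a) The vector $\Lambda z-q_1'$ is an affine function of the triple $(x,s,y)$. By (8), it lies in the range of $M'_{12}$ for all complementary triples. These span affinely, so the same holds for all triples. Hence $\Lambda\mathcal L\subseteq\operatorname{range}M'_{12}$. The map $\Lambda$ is injective on the pairs with $\tilde x=0$, so $d(M)\le\dim\mathcal V''$. This dimension equals $r''$ when $r''\le1$.

(b) We proceed in four steps.

*Step 1: the program.* Fix a frame $c_1,\dots,c_r$. We choose:

- a partition of the indices into two classes $\mathcal P$ and $\mathcal D$;
- for each $l$, a partner $l^*$ in the other class and the same simple factor;
- an element $f_l$ of the Peirce space $\mathcal V_{ll^*}$ with $f_l^2=c_l+c_{l^*}$, such that $f_l\perp f_j$ whenever $l\in\mathcal P$ and $j\in\mathcal D$.

Suppose first that the off-diagonal Peirce spaces of a factor have dimension at least two. Use any nontrivial partition of that factor, and reserve two orthogonal directions in each Peirce space, one for each class.

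Otherwise the factor consists of real symmetric matrices of order at least four. Put its indices $1,2$ in $\mathcal P$ and the rest in $\mathcal D$. Take $1^*=3$, $2^*=4$, $3^*=2$, and $l^*=1$ for $l\ge4$. The two classes then use different Peirce spaces.

Choose $F$ with $W^\perp=\operatorname{span}\{c_l,f_l:l\in\mathcal D\}$. Then $c_l,f_l\in W$ for $l\in\mathcal P$. The linear map $q(z)=(\Pi_Ws,-Fx)$, where $\Pi_W$ is the orthogonal projection, has kernel $\mathcal L$. Each pair $z=(x,x^{-1})$ with $x\in\operatorname{int}\mathcal K$ is a $1$-center for $q(z)$. Let $\zeta(z)=(u,t)$ be its appended pair, so that $[\zeta(z)]=r''$.

*Step 2: the appended pairs lie in translates of a monotone subspace.* Let $\widehat{\mathcal L}$ be the span of all differences $(z-\tilde z,\ \zeta(z)-\zeta(\tilde z))$ formed from such centers. Put

$$\mathcal L''=\{h'':(h,h'')\in\widehat{\mathcal L}\text{ for some }h\in\mathcal L\}.$$

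If $(h,h'')\in\widehat{\mathcal L}$ and $h\in\mathcal L$, then $(\sigma_Th,h'')$ satisfies the homogeneous equations of the SLCP, because $q'$ is affine in $q$. So $[h]+[h'']\ge0$. But $[h]=0$ on $W\times W^\perp$. Therefore

$$[\,\cdot\,]\ge0\quad\text{on }\mathcal L''. \tag{9}$$

The map $(h,h'')\mapsto h''+\mathcal L''$ on $\widehat{\mathcal L}$ vanishes whenever $q(h)=0$, so it factors through $q(h)$. Hence there is an affine map $\Psi$ with

$$\zeta(z)-\Psi(q(z))\in\mathcal L''. \tag{10}$$

*Step 3: an unbounded sequence for each index.* For $\xi\in\mathbb R^r_{++}$, define the center

$$z(\xi)=\sum_{j\in\mathcal P}(\xi_j^{-1}c_j,\ \xi_jc_j)+\sum_{j\in\mathcal D}(\xi_jc_j,\ \xi_j^{-1}c_j).$$

For $l\in\mathcal P$ and $\eta\in\mathbb R$, put

$$z_l(\xi,\eta)=z(\xi)+\Big(\frac{\eta^2\xi_{l^*}}{\xi_l^2}c_l-\frac{\eta\xi_{l^*}}{\xi_l}f_l,\ \ \eta f_l+\frac{\eta^2}{\xi_l}c_{l^*}\Big).$$

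For $l\in\mathcal D$, exchange the two components of the added term.

These pairs are $1$-centers. Indeed, $c_l,c_{l^*},f_l$ span a copy of the real symmetric $2\times2$ matrices. In that copy the two components are the mutually inverse positive definite matrices

$$\begin{pmatrix}\xi_l&\eta\\ \eta&\xi_{l^*}^{-1}+\eta^2/\xi_l\end{pmatrix},\qquad \begin{pmatrix}\xi_l^{-1}+\eta^2\xi_{l^*}/\xi_l^2&-\eta\xi_{l^*}/\xi_l\\ -\eta\xi_{l^*}/\xi_l&\xi_{l^*}\end{pmatrix}.$$

All nonlinear terms of $z_l(\xi,\eta)$ belong to $\mathcal L$. Thus $q(z_l(\xi,\eta))$ is linear in $(\xi,\eta)$.

Fix $l$, let $\xi_l=\tau\downarrow0$, and keep the other $\xi_j$ equal to one. Up to an exchange of components,

$$z_l(\xi,1)+z_l(\xi,-1)-2z_l(\xi,0)=2\tau^{-2}(c_l,0)+2\tau^{-1}(0,c_{l^*}).$$

Both idempotents lie in one simple factor. So, whatever $T$ is, one of the two pairs on the right has $\tilde x=0$, and $\Lambda$ does not annihilate it. The two powers of $\tau$ cannot cancel, so the image of this expression under $\Lambda$ is unbounded.

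By (8), there are $\eta\in\{-1,0,1\}$ and a sequence $\tau_\nu\downarrow0$ along which the appended pairs satisfy $\|\zeta^\nu\|\to\infty$. The corresponding values $\Psi^\nu$ in (10) converge to some $\Psi^\infty$. Pass to a subsequence on which $\zeta^\nu/\|\zeta^\nu\|\to\omega_l$. Then

$$0\ne\omega_l\in\mathcal L''\cap\mathcal K''^2,\qquad[\omega_l]=0.$$

By (9), $[\omega_l,\cdot\,]$ vanishes on $\mathcal L''$. Also,

$$0\le[\zeta^\nu-\Psi^\nu]=r''-[\zeta^\nu,\Psi^\nu]+[\Psi^\nu].$$

Dividing by $\|\zeta^\nu\|$ gives $[\omega_l,\Psi^\infty]\le0$.

By (10), the function $(\xi,\eta)\mapsto[\omega_l,\zeta(z_l(\xi,\eta))]$ is affine. It is positive on $\mathbb R^r_{++}\times\mathbb R$, because $\zeta$ is an interior point. So it does not depend on $\eta$, and all its coefficients are nonnegative. It is also nonpositive at the limit point, where $\xi_l=0$ and the other $\xi_j$ equal one. Consequently

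$$[\omega_l,\zeta(z(\xi))]=\theta_l\xi_l\qquad\text{for some }\theta_l>0. \tag{11}$$

*Step 4: counting ranks.* If $\omega_1+\dots+\omega_{l-1}-\varepsilon\omega_l$ belonged to $\mathcal K''^2$ for some $\varepsilon>0$, then (11) would give

$$\sum_{j<l}\theta_j\xi_j\ge\varepsilon\theta_l\xi_l\qquad\text{for all }\xi>0,$$

which is false. By Lemma 2.1(b) in $\mathcal K''^2$, the ranks of the two components of $\omega=\omega_1+\dots+\omega_r$ add up to at least $r$.

On the other hand, $[\omega]=0$, since each $\omega_l$ is orthogonal to $\mathcal L''$. By Lemma 2.1(a), these two ranks add up to at most $r''$. ■

Both bounds are sharp. The constructions for $r_{\rm sol}$ in Theorem 4.10 and the construction in Theorem 3.6 are extensions.

### 4.3. Complexity analysis

On the orthant a cost-free exchange always exists. With the smallest non-polyhedral factors, its existence is already hard to decide.

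**Theorem 4.12** For programs (6) with rational $F$ over products of three-dimensional Lorentz cones, deciding whether a reformulation of rank $r$ exists is NP-complete. The same holds for interior and for central reformulations.

**Proof** By Theorem 4.10, each of the three questions asks whether $d(M)=0$. By (7), this means that some $F_T$ is invertible, so the problem is in NP.

We reduce from exact cover by 3-sets, which is NP-complete [17]. We may assume that every element occurs in some triple. Give $F$ one row for each element and one Lorentz factor for each triple. The three columns of that factor are the unit vectors of its three elements. Then $F$ is onto, and $F_T$ is invertible exactly when the triples in $T$ partition the ground set. ■

## 5. Concluding remarks

Free variables can always be removed from a monotone MSLCP. Keeping the solutions and the IPC costs at most two units of rank. Keeping the central path costs at most a doubling, and the iterates of [1] are then components of the iterates for a standard problem with the same sequence of $\mu$. Both costs are attained, in contrast with the orthant.

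The lower bounds concern monotone standard problems whose right-hand side is affine in $q$, and they require validity for all $q$. They cover affine changes of variables into any symmetric cone, and arbitrary auxiliary variables appended to the original cone. We have not settled the case in which the original variables are also re-encoded nonlinearly. Theorem 4.11(b) also leaves open real semidefinite factors of orders two and three; for the orthant its conclusion is false.
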